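\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\claim}[2]{\par\medskip\noindent\textbf{#1.} \textit{#2}\par\medskip}

\begin{document}

\title{Nucleation and the photon threshold for efficient assembly of diffraction data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the time needed to assemble the three dimensional diffraction intensity of a random particle from Ewald sphere patterns of unknown orientation, each with $N$ speckles and $P$ photons. Up to logarithmic factors, we prove that $N^{3/2}$ photons in total suffice, as they would if the orientations were known, using an algorithm whose running time is a polynomial times $\exp[(\sqrt N/P)^3]$. The algorithm succeeds once $P$ exceeds a power of $\log N$, and takes polynomial time once $P$ exceeds $\sqrt N$. Below $\sqrt N$ we prove that all estimators of low polynomial degree fail, even with $N^2$ photons in total. The algorithm grows a nucleus of about $(\sqrt N/P)^3$ oriented patterns, and we show that a substantially smaller nucleus cannot grow.
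\end{abstract}

\maketitle

A signal measured through noisy sections can be averaged only after the sections have been put in their places. When the places are unknown, the problem that Elser named \textit{crypto-tomography} \cite{Elser}, there are two noise limits to find. One is reached when a data set of reasonable size no longer determines the signal. The other is reached when the signal, although determined, can no longer be computed in a reasonable time.

The distinction matters for single particle imaging with x-ray lasers, where each pulse scatters a few photons from one randomly oriented molecule. We treat this problem in its three dimensional geometry, in the limit of a particle with many resolution elements. After defining the model and stating the results, we prove two lower bounds. We finish with the main result, an assembly algorithm that provably needs almost no extra photons to make up for the missing orientations.

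Our particle has random real contrast inside a smooth envelope. Let $\chi$ be a smooth real radial function supported in the unit ball, with $\int\chi^2=1$, and let $\xi$ be real white noise on $\mathbb{R}^3$. The intensity is
\begin{equation}\label{signal}
w(q)=|\Psi(q)|^2,\qquad \Psi(q)=\int e^{iq\cdot r}\chi(r)\,d\xi(r).
\end{equation}
Its speckles have unit size and its mean is $1$. The Fourier transform $s$ of $\chi^2$ is a real radial Schwartz function with $s(0)=1$, and $u=w-1$ has covariance
\begin{equation}
\Gamma(p,q)=s(p-q)^2+s(p+q)^2 .
\end{equation}
The beam has direction $e$ and wave number $R$. For fixed $0<\alpha_1<\alpha_2\le1$, the measured shell, the Ewald sphere and the detector are
\begin{equation}
\Omega=\{q:\alpha_1R\le|q|\le\alpha_2R\},\qquad \cS=\{x:|x+Re|=R\},\qquad \cE=\cS\cap\Omega .
\end{equation}
In terms of $\rho=|x|$ and the azimuth $\varphi$, the area element of $\cE$ is $dx=\rho\,d\rho\,d\varphi$. The area $N=\pi(\alpha_2^2-\alpha_1^2)R^2$ counts the speckles in a pattern, and $\Omega$ contains of order $N^{3/2}$ speckles.

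The data are $D$ patterns $K_1,\dots,K_D$. Their orientations $g_i$ are independent and uniform in $SO(3)$, and are not observed. Given $w$ and the $g_i$, the $K_i$ are independent Poisson processes on $\cE$ with intensities $\mu\,w(g_ix)\,dx$. The mean number of photons per pattern is $P=N\mu$, and we assume $1\le P\le N$. To fix the overall rotation we ask for the intensity in the frame of the first pattern, that is, for $w(g_1q)$ with $q\in\Omega$. The trivial estimate $1$ has mean square error $1+o(1)$. Throughout, $R$ is large, and constants, including those implied by $\lesssim$ and $\asymp$, depend only on $\chi,\alpha_1,\alpha_2$.

Huldt \textit{et al.} \cite{Huldt} found that cross-correlation can recognize two patterns of the same orientation when $P\gg\sqrt N$. Elser \cite{Elser} argued heuristically, for a model with one rotation angle, that a logarithmic number of photons is enough for assembly, and suggested that a constraint satisfaction algorithm could work down to that limit. Iterative methods \cite{Loh,Tegze} and methods based on the arcs common to two patterns \cite{Bortel,Yefanov} have since succeeded numerically in three dimensions, without guarantees. The rigorous results we know concern Gaussian noise. For tomographic projections, three moments determine a generic object of fixed dimension in a suitable basis \cite{Balanov}. For cyclic shifts in high dimension there is a logarithmic threshold, attained by an exponential time estimator \cite{Romanov}. For clustering with independent random centers, Even \textit{et al.} \cite{Even} located the computational threshold, and in one regime it is the square root of the dimension.

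None of these results gives a time bound for assembly at a photon total near $N^{3/2}$. Classification does not do so even when the criterion of Huldt \textit{et al.} is met. For $P\gg\sqrt N$ this total allows far fewer patterns than there are distinguishable beam directions, so a typical pattern has no partner to be averaged with. Our main result covers the whole range of $P$.

\claim{Theorem 1}{There are a constant $b$ and an algorithm with the following property. Put $\Lambda=(\log R)^b$ and suppose $P\ge\Lambda^2$ and $DP\ge\Lambda^2N^{3/2}$. With probability $1-o(1)$ the algorithm returns $\hat w$ with
\begin{equation}\label{error}
\frac1{|\Omega|}\int_\Omega|\hat w(q)-w(g_1q)|^2\,dq\le\frac1{\log R}.
\end{equation}
Its running time is at most
\begin{equation}\label{time}
N^{O(1)}\exp\!\big[\Lambda^5(\sqrt N/P)^3\big],
\end{equation}
which is polynomial when $P\ge\Lambda^2\sqrt N$.}

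Time counts arithmetic operations and evaluations of fixed smooth functions such as $s$.

To examine the range below $\sqrt N$ we use estimators of low polynomial degree, a standard restricted model of efficient computation \cite{SW,Wein}. A photon is a pair $z=(i,x)$, consisting of a pattern label and a point of $\cE$. A polynomial of degree $d$ is a statistic
\begin{equation}\label{poly}
f=\sum_{k=0}^d\ \sum_{\text{distinct photons }z_1,\dots,z_k}f_k(z_1,\dots,z_k)
\end{equation}
with bounded symmetric coefficients $f_k$. This includes every polynomial of degree $d$ in the counts of all the patterns, for any choice of pixels.

\claim{Theorem 2}{Put $\varepsilon=(P^2/N)\max(1,D/N^{3/2})$. There is a constant $c>0$ such that, if $\varepsilon\le c$, every polynomial $f$ of degree at most $\varepsilon^{-c}$ satisfies
\[
\E\,(f-w(g_1q))^2\ge1-\varepsilon^{1/4}\qquad\text{for every }q\in\Omega .
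\]}

For example, if $P\le N^{1/2-\sigma}$ and $DP\le N^2$, polynomials of degree $N^{c\sigma}$ do asymptotically no better than the trivial estimate. Just above $\sqrt N$, in contrast, about $N^{3/2}$ photons suffice in polynomial time. In this sense the criterion of Huldt \textit{et al.} is the computational limit of assembly, although it is not the information theoretic one.

The third result concerns the cube in (\ref{time}). It places no restriction on computation.

\claim{Theorem 3}{Fix $\sigma>0$. Reveal all the beam directions $g_ie$. Choose, as a function of them, a set $U$ of at most $n$ patterns other than the first, and reveal the orientations of its members. If
\begin{equation}\label{nucleus}
nDP^4\le N^{3-\sigma},
\end{equation}
then the joint law of $g_1$, the revealed quantities and the patterns in $U\cup\{1\}$ is within total variation $o(1)$ of a law in which $K_1$ is independent of the rest.}

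Such a set therefore gives no help in finding the rotation of pattern $1$ about its beam. When $DP=N^{3/2+o(1)}$, the critical size in (\ref{nucleus}) is $(\sqrt N/P)^3$ up to a factor $N^{o(1)}$.

All three proofs use a few estimates on the overlap of patterns. Put
\[
G(p,q)=(1+|p-q|)^{-8}+(1+|p+q|)^{-8}.
\]
Up to constants, $G$ bounds $|s(p\pm q)|$, $\Gamma$ and $|\nabla\Gamma|$. It changes by a bounded factor when its arguments move a bounded distance. By Wick's theorem, the joint cumulant of $k\ge2$ intensities obeys
\begin{equation}\label{wick}
|\kappa(w(p_1),\dots,w(p_k))|\le C^k\sum_{\text{cycles}}\ \prod_{\text{links }jj'}G(p_j,p_{j'}),
\end{equation}
where the sum is over cyclic orderings of all $k$ points.

The part of a sphere inside a ball of radius $t$ has area $O(t^2)$. Also, for $|p|\le R$, the distance $\dist(p,g\cS)$ lies between $2/3$ and $2$ times $|p\cdot ge+|p|^2/2R|$. Hence, for $p,x\in\Omega$,
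\begin{align}
\int_\cE G(p,gy)\,dy&\lesssim\sum_\pm\big(1+\big|p\cdot ge\pm|p|^2/2R\big|\big)^{-4}\lesssim1,\label{one}\\
\E_g\,G(p,gx)&\lesssim R^{-2}\big(1+\big||p|-|x|\big|\big)^{-4}.\label{haar}
\end{align}
The \textit{axis} of $g$ is the point $\pm ge$ of the projective plane. We measure the distance between axes by the \textit{tilt} $\phi(g,h)=\min_\pm|ge\pm he|$. A uniformly random axis falls in a given cap of radius $t\le\sqrt2$ with probability $t^2/2$. For $p\in h\cE$ we have $|p|^2/2R=-p\cdot he$, and a slab of thickness $t$ meets $h\cS$ in area at most $2\pi Rt$. Integrating (\ref{one}) therefore gives
\begin{equation}\label{area}
\iint_{\cE\times\cE}G(hx,gy)\,dx\,dy\lesssim a(h,g),\qquad a(h,g)=\frac{R}{\phi(h,g)+1/R}.
\end{equation}
The quantity $a$ measures the area that two patterns share. It is always $\gtrsim R$, and its mean over orientations is $O(R)$.

We can now prove Theorem 3. Let $\ell=R^{\sigma/100}$. Cut off the Fourier transform of $\chi$ at radius $\ell$, and cap the resulting intensity at the value $\ell$. This gives a field $\tilde w$ for which $\E|w(q)-\tilde w(q)|$ is smaller than any power of $R$. Since $(n+1)P$ is polynomially bounded, using $\tilde w$ changes the law in question by $o(1)$. The law of $\tilde w$ is rotation invariant, and its values on sets $A,A'$ are independent if $\dist(A,\pm A')>2\ell$ for both signs.

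Generate each pattern from a uniform Poisson process of density $\ell\mu$ by keeping the point $x$ with probability $\tilde w(g_ix)/\ell$. Call two points of the uniform processes close if $x$ belongs to pattern $1$, $y$ belongs to a pattern $j\in U$, and $|g_1x\pm g_jy|\le2\ell$ for some sign. If there is no close pair, pattern $1$ may be thinned with an independent copy of $\tilde w$ without changing the conditional law. Always using that copy makes $K_1$ independent of everything else.

It remains to count close pairs. Separating tilts above and below $t=\sqrt{n/D}$ gives
\[
\E\sum_{j\in U}a(g_1,g_j)\le nR/t+DRt=2R\sqrt{nD}.
\]
By (\ref{area}) the expected number of close pairs is $\lesssim\ell^{10}\mu^2R\sqrt{nD}\asymp\ell^{10}\sqrt{nDP^4/N^3}$. This tends to zero, which proves the theorem.

The same construction shows that the exponent of the photon total in Theorem 1 is optimal. For $q$ uniform in $\Omega$, the expected number of points, from all patterns, that land within $2\ell$ of $\pm g_1q$ is $O(\ell^4DP/R^3)$. If $DP\le N^{3/2-\sigma}$, then $w(g_1q)$ is asymptotically independent of the data, even when every orientation is known.

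We turn to Theorem 2. The cumulant method is due to Schramm and Wein \cite{SW}, and we follow Even \textit{et al.} \cite{Even} in conditioning on the hidden labels. Shot noise requires an extra step, because its variance vanishes where $w$ does.

Write $W(i,x)=w(g_ix)$, and let $dz$ denote summation over $i$ together with integration over $x$. For $f$ as in (\ref{poly}), with $d\ge1$, put
\[
F_k(z_1,\dots,z_k)=\sum_{j=k}^d\frac{j!\,\mu^{j-k}}{(j-k)!}\int f_j(z_1,\dots,z_j)\prod_{l=k+1}^{j}W(z_l)\,dz_l .
\]
This is the mean, given $W$, of the $k$th difference of $f$ under addition of the photons $z_1,\dots,z_k$. Let $\kappa_k$ be the joint cumulant of $w(g_1q),W(z_1),\dots,W(z_k)$. Then
\begin{align}
\E f^2&=\sum_{k=0}^d\frac{\mu^k}{k!}\int\E\Big[F_k^2\prod_{j=1}^kW(z_j)\Big]dz,\label{fock}\\
\E[u(g_1q)f]&=\sum_{k=1}^d\frac{\mu^k}{k!}\int\kappa_k\,\E F_k\,dz.\label{stein}
\end{align}
The first line is the Fock space isometry for Poisson processes \cite{LP}, applied given $W$. The second follows term by term from the identity $\E[X\prod_jW_j]=\sum_A\kappa(X,(W_j)_{j\in A})\,\E\prod_{j\notin A}W_j$, where $A$ runs over subsets of the indices.

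To remove the factors $W$ from (\ref{fock}), let $F$ be a polynomial of degree $m$ in Gaussian variables, and let $Z$ be a standard Gaussian in their linear span. Integration by parts gives $\E F^2=\E Z^2F^2-2\E[ZF\,\partial_ZF]$, and the Hermite expansion gives $\|\partial_ZF\|_2\le\sqrt m\,\|F\|_2$. Solving the resulting quadratic inequality yields
\[
\E Z^2F^2\ge\frac{\E F^2}{4(m+1)}.
\]
Given the orientations, $F_k$ has degree at most $2(d-k)$ in $\xi$, and each $W(z_j)$ is a convex combination of two squared standard Gaussians. Applying the inequality $k$ times shows that $\E[F_k^2\prod_jW(z_j)]\ge(8d)^{-k}(\E F_k)^2$. Cauchy--Schwarz in (\ref{stein}) now gives
\begin{equation}\label{corr}
\frac{\E[u(g_1q)f]^2}{\E f^2}\le\sum_{k=1}^d\frac{(8d)^k}{k!}\,\mu^k\!\int\kappa_k^2\,dz .
\end{equation}

To estimate the integral, regard the target as a point number $0$, with label $1$ and position $x_0=q$. There are at most $(k+1)^{k+1}$ ways to specify which of the points $0,\dots,k$ have equal labels. Fix one, in which $v$ labels other than $1$ occur. It accounts for at most $D^v$ labelings.

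The law of total cumulance \cite{Brillinger} writes $\kappa_k$ as a sum over partitions of the points into blocks. Each term is the joint cumulant, over the orientations, of the conditional cumulants of the blocks. A term vanishes if some block is a single point, because the conditional mean of $W$ is constant. By independence it also vanishes unless the blocks are connected to each other through shared labels.

Expand each remaining outer cumulant in moments, and apply (\ref{wick}) to the blocks. A product of moments can be written as one expectation by giving each factor its own copy of the orientations. Thus $|\kappa_k|$ is bounded by a sum of at most $(2k)^{Ck}$ terms, with coefficients at most $(2k)^{Ck}$, of the form
\[
H=\E\prod_{\text{links }jj'}G(\gamma_jx_j,\gamma_{j'}x_{j'}).
\]
Here the links form one cycle in each block. The $\gamma_j$ are members of a family of independent uniform rotations, and points with different labels use different members. We write $H^2$ as one expectation using a second such family $\gamma_j'$.

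List the blocks, beginning with the one that contains $0$, so that each later block has a \textit{root} whose label occurs in an earlier block. The root of the first block is $0$. List the points of a block around its cycle from the root, and drop the closing link using $G\le2$. Every point $j$ other than a root is then left with one pair of factors, $G(\gamma_jx_j,p)\,G(\gamma_j'x_j,p')$, where $p$ and $p'$ belong to the preceding point. Integrate the points out in reverse order. There are three cases.

A root other than $0$ contributes $N$. A nonroot whose label occurs earlier contributes $O(1)$, by (\ref{one}). Finally, there are $v$ points that carry the first occurrence of a label other than $1$, and none of them is a root. For such a point, $\gamma_j$ and $\gamma_j'$ appear in no other remaining factor. Averaging over both with (\ref{haar}) and then integrating over $x_j$ gives $O(R^{-3})$.

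Let $\beta$ be the number of roots other than $0$. The number of nonroots is $k-\beta\ge\max(\beta,v)$. Since $P\ge1$,
\[
\mu^kD^v\!\int H^2\le C^kP^\beta\mu^{k-\beta}(D/N^{3/2})^v\le C^k\varepsilon^{k-\beta}\le C^k\varepsilon^{k/2}.
\]
The right side of (\ref{corr}) is therefore at most $\sum_{k\ge1}[(2d)^{C'}\varepsilon^{1/2}]^k$. This is at most $\varepsilon^{1/4}$ when $c$ is small enough. Apply the bound to $f-1$ and use $\E u(g_1q)^2\ge1$ to obtain Theorem 2.

The rest of the paper proves Theorem 1. A rough count explains the idea. Two patterns at tilt $t'$ share an area $R/t'$, so their cross-correlation has squared signal-to-noise ratio about $\mu^2R/t'$. Suppose the roughly $Dt^2$ patterns with axes in a cap of radius $t$ are already oriented. Together they can orient a pattern at tilt $t'$ if $Dt^2\mu^2R/t'\gg1$. When $DP\approx R^3$ this reads
\[
Pt'\ll(Pt)^2 .
\]
A cap wider than $1/P$ thus grows at a doubly exponential rate. The critical cap holds about $(R/P)^3$ patterns, which we find by exhaustive search. Searching over a small seed to trade time for signal is familiar from planted clique and sparse principal component analysis \cite{AKS,Ding}. Aligning patterns with a merged model is the basic step of Refs.~\cite{Loh,Tegze,Yefanov}.

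To make the count rigorous we need a score whose maximum identifies the orientation. On $\cE\times\cE$ define the template
\[
T_{g,g'}(x,y)=\Gamma(gx,g'y),
\]
and write $\|T\|$ for its $L^2$ norm. The template is unchanged when $g$ and $g'$ are multiplied on the left by the same rotation. We measure orientation errors in speckle units, by the bi-invariant metric
\[
\delta(g,h)=\min(1,R\|g-h\|_{\rm op}).
\]
By (\ref{area}), $\|T_{g,g'}\|^2\lesssim a(g,g')$, and
\begin{equation}\label{lip}
\|T_{h,h'}-T_{g,g'}\|^2\lesssim\eta^2a(g,g')\qquad\text{if }\delta(g,h),\ \delta(g',h')\le\eta<1 .
\end{equation}
The converse uses the curvature of the Ewald sphere.

\claim{Lemma 1}{There is a constant $\phi_0\in(0,1)$ such that, if $\phi(g,g')\le\phi_0$, then for every rotation $h$
\[
\|T_{h,g'}-T_{g,g'}\|^2\gtrsim\delta(g,h)^2\,a(g,g').
\]}

To prove this we may take $g'=1$. We may also assume that the tilt is $\phi=|ge-e|$. Otherwise replace $g,h$ by $-gM,-hM$, where $M$ is a reflection fixing $e$. This preserves both sides because $\Gamma(-p,q)=\Gamma(p,q)$. Choose $t_0>0$ so that $s\ne0$ on the closed ball of radius $t_0$. We first show that
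\begin{equation}\label{local}
\int_\cE[\Gamma(p,y)-\Gamma(p',y)]^2dy\gtrsim\min(1,|p-p'|,|p+p'|)^2
\end{equation}
whenever $\dist(p,\cS)\le t_0$, $|p'|=|p|$, and $|p|$ lies in the middle half of $[\alpha_1R,\alpha_2R]$.

Choose the sign of $p'$ so that $|p-p'|\le|p+p'|$, and put $v=p'-p$. Suppose the ratio of the two sides of (\ref{local}) tends to zero along a sequence $R\to\infty$. Translate $p$ to the origin and pass to a subsequence. The detector converges locally to a plane $\Pi$ at distance at most $t_0$, and $v$ tends to infinity, to a nonzero limit, or to zero. The terms $s(p+y)^2$ and $s(p'+y)^2$ vanish in the limit, with their gradients. In the three cases Fatou's lemma gives, everywhere on $\Pi$,
\[
s^2(y)=0,\qquad s^2(y)=s^2(y-v),\qquad\text{or}\qquad \hat v\cdot\nabla s^2(y)=0,
\]
where $\hat v=\lim v/|v|$. The first contradicts the choice of $t_0$.

In the other two cases $|p'|=|p|$ makes $\hat v$ perpendicular to $\hat p=\lim p/|p|$. The normal $\lim(p+Re)/R$ of $\Pi$ has inner product $\lim|p|/2R>0$ with $\hat p$. So $\hat v$ has a nonzero component $\hat v_\parallel$ along $\Pi$. The two sides of the second identity then have different centroids in $\Pi$. Multiplying the third by $\hat v_\parallel\cdot y$ and integrating gives $-|\hat v_\parallel|^2\int_\Pi s^2=0$. Both are impossible, and (\ref{local}) follows.

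The spheres $\cS$ and $g\cS$ share a circle through the origin, of radius $R\sqrt{1-\phi^2/4}$. On one half of this circle let $q_\rho$ be the point with $|q_\rho|=\rho$. As $\rho$ increases, the direction of $q_\rho$ turns in a plane at rate at least $1/2R$, through less than a right angle. Let $\omega$ be a unit vector fixed by $hg^{-1}$. Then $\dist(q_\rho,\mathbb R\omega)\gtrsim R$ for a set of $\rho$ of measure $\gtrsim R$ in the middle half of $[\alpha_1R,\alpha_2R]$.

For these $\rho$ take the points $p\in g\cE$ with $|p|=\rho$ and $|p-q_\rho|\le c_1/(\phi+1/R)$, where $c_1$ is a small constant. They form a band of area at least $c_2\,a(g,1)$. On this band
\[
\dist(p,\cS)\le2|p\cdot(ge-e)|\le2c_1\le t_0,\qquad \dist(p,\mathbb R\omega)\gtrsim R .
\]
For $p'=hg^{-1}p$ we have $|p-p'|=\|g-h\|_{\rm op}\dist(p,\mathbb R\omega)\gtrsim\delta(g,h)$. We also have $|p+p'|\ge2|p\cdot\omega|\ge1$ outside a slab of area at most $2\pi R$. For small $\phi_0$ the slab covers at most half of the band. Integrating (\ref{local}) over the remainder proves Lemma 1.

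The template is an average over particles. The next lemma shows that it also describes the one particle we are given.

\claim{Lemma 2}{With probability $1-o(1)$, both $w$ and $|\nabla w|$ are $O(\log R)$ on the ball of radius $2R$, and for all rotations $g,g',h,h'$
\[
\Big|\iint T_{h,h'}(x,y)\,[u(gx)u(g'y)-T_{g,g'}(x,y)]\,dx\,dy\Big|\le R^{-1/3}a(h,h').
\]}

The first assertion follows from Gaussian tail bounds for the suprema of $\Psi$ and $\nabla\Psi$ on $O(R^3)$ unit balls. For the second, fix the rotations and call the integral $X$. It has mean zero. The covariance of $u(gx)u(g'y)$ with $u(gx')u(g'y')$ is the sum of two products of $\Gamma$'s and a fourth cumulant. By (\ref{wick}) and (\ref{one}), its absolute value has bounded integral over $(x',y')$. Schur's test gives $\E X^2\lesssim\|T_{h,h'}\|^2\lesssim a(h,h')$.

The claimed bound is therefore $\gtrsim R^{1/6}\|X\|_2$. A polynomial of degree four in Gaussian variables satisfies $\Pr(|X|>\tau\|X\|_2)\le\exp(-c\sqrt\tau)$ for $\tau\ge2$ \cite{Janson}. A union bound gives the claim, with any constant factor to spare, on a net of rotations with spacing $R^{-10}$. The bounds on $w$ and $\nabla w$ extend it to all rotations. This proves Lemma 2.

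We now describe the algorithm. From here on $L$ denotes a power of $\log R$ that may increase from line to line, but whose exponent \textit{does not depend on} $b$. We choose $b$ last, large enough that every expression $L\Lambda^{-c}$ below is small. Trial orientations come from a grid of $O(R^6)$ rotations that approximates each rotation with $\delta\le1/R$. Integrals are evaluated by quadrature to inverse polynomial accuracy, which affects none of the estimates.

Divide the data into batches of
\[
D_0=\lceil\Lambda R^3/P\rceil
\]
patterns, so that $\mu D_0\asymp\Lambda R$. We use $O(\log\log R)$ batches, which the hypothesis allows. Two of them, $I$ and $J$, are reserved for the end, and $I$ contains pattern $1$. Split the photons of every pattern into two halves by fair coin flips. Given $w$ and the orientations, all the halves are independent Poisson processes. The first half of a pattern is used to orient it, and the second half is used to orient other patterns.

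Represent a half pattern $K$ by the signed measure $Y=(2/\mu)K-dx$, whose conditional mean is $u(gx)\,dx$. For two halves with true orientations $g,g'$, the score of trial orientations $h,h'$ is
\begin{equation}\label{score}
Q(h,h')=2\iint T_{h,h'}\,dY\,dY'-\|T_{h,h'}\|^2 .
\end{equation}
By Lemma 2, its mean over the shot noise is
\begin{equation}\label{mean}
\|T_{g,g'}\|^2-\|T_{h,h'}-T_{g,g'}\|^2+O\big(R^{-1/3}a(h,h')\big).
\end{equation}
We control the shot noise with Bernstein's inequality \cite{RB}. For a Poisson process $K$ of intensity $\nu$, except with probability $2e^{-\tau}$,
\begin{equation}\label{bern}
\Big|\int f\,d(K-\nu)\Big|\le\Big(2\tau\!\int f^2d\nu\Big)^{1/2}+\tau\sup|f| .
\end{equation}

The algorithm uses $O(\log\log R)$ caps of axes, fixed in advance, whose radii satisfy $t\gtrsim1/R$ and $D_0t^2\gtrsim\Lambda$. We count the whole projective plane among them. With probability $1-o(1)$, each batch has at least $D_0t^2/4$ axes in each cap, and
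\begin{equation}\label{cover}
\sup_{p\in\Omega}\ \sum_{j\text{ in the cap}}\int_\cE G(p,g_jy)\,dy\lesssim D_0t/R+\log R .
\end{equation}
Indeed, as a function of $g_je$, the bound (\ref{one}) is concentrated in two zones of width $O(1/R)$ around circles of radius at least $\sqrt3/2$. The cap meets such a circle in length $O(t)$. Each pattern thus contributes a bounded amount with mean $O(t/R)$, and Chernoff's bound on a unit grid of points $p$ gives (\ref{cover}). By Markov's inequality we may also assume
\begin{equation}\label{total}
\sum_{i\in I,\,j\in J}a(g_i,g_j)\le D_0^2R\log R .
\end{equation}
Until the final merging step we condition on $w$ and on the true orientations, and assume these properties and those of Lemma 2. Put $t_*=\phi_0/8$.

\claim{Lemma 3}{Let $1/R\le t'\le t_*$ and $1/R\le\eta<1$. Suppose that $n$ patterns have axes within $2t'$ of a point $z$ and have been assigned orientations with $\delta(\hat g_j,g_j)\le\eta$. Suppose these patterns and assignments were chosen independently of their second halves and of a new pattern, whose orientation is $g$. Put
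\[
m=\sup_{p\in\Omega}\sum_j\int_\cE G(p,g_jy)\,dy,\qquad A_0=\frac{nR}{t'},\qquad B=\frac m\mu+\frac1{\mu^2},
\]
and assume $B\lesssim A_0/\Lambda$. Let $\hat g$ maximize $\sum_jQ(h,\hat g_j)$ over $h$ in the grid, using the first half of the new pattern and the second halves of the others. Then, except with probability smaller than any power of $R$, if the axis of either $g$ or $\hat g$ is within $2t'$ of $z$,
\[
\delta(\hat g,g)\le C\eta+L\Lambda^{-1/4}.
\]}

For the proof, put $A(h)=\sum_ja(h,\hat g_j)$. With $K_j$ denoting the second halves, define
\begin{equation}\label{model}
V(p)=\sum_j\int\Gamma(p,\hat g_jy)\,dY_j(y),\qquad
\bar V(p)=\sum_j\int G(p,\hat g_jy)\Big(\frac2\mu\,dK_j(y)+dy\Big).
\end{equation}
Then $|V|\lesssim\bar V$, and the random part of the score is $2\int V(hx)\,dY(x)$. Apply (\ref{bern}) with $\tau=\log^2R$ to the $K_j$. For all $h$ in the grid,
\[
\sup_\Omega\bar V\le L(m+1/\mu),\qquad \int\bar V(hx)\,dx\le L(A(h)+1/\mu),
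\]
and $\int V(hx)u(gx)\,dx$ is within $L(\sqrt{A(h)/\mu}+1/\mu)$ of its mean. Next apply (\ref{bern}) to the new pattern with $f(x)=2V(hx)/\mu$. Here $\sup|f|\le LB$ and $\int f^2d\nu\le LB(A(h)+1/\mu)$. Since $1/\mu\le B$, the total shot noise in the score is at most $L(\sqrt{A(h)B}+B)$.

Together with (\ref{mean}), this shows that
\[
\sum_jQ(h,\hat g_j)=\text{const}-\sum_j\|T_{h,\hat g_j}-T_{g,g_j}\|^2+O\big(L\Lambda^{-1/2}(A(h)+A_0)\big).
\]
Compare $\hat g$ with the grid point nearest to $g$. Using (\ref{lip}) and the triangle inequality,
\begin{equation}\label{basic}
\sum_j\|T_{\hat g,\hat g_j}-T_{g,\hat g_j}\|^2\lesssim(\eta^2+L\Lambda^{-1/2})\,\big(A(g)+A(\hat g)+A_0\big).
\end{equation}

The assigned axes lie within $3t'$ of $z$. Let $h$ be either $g$ or $\hat g$. If its axis is within $5t_*$ of $z$, Lemma 1 applies to every $j$, and the left side of (\ref{basic}) is $\gtrsim\delta(\hat g,g)^2A(h)$. If not, then $A(h)\lesssim nR\le A_0$. By hypothesis, one of the two choices has its axis within $2t'$ of $z$, and for that choice $A(h)\gtrsim A_0$. The left side of (\ref{basic}) is therefore $\gtrsim\delta(\hat g,g)^2(A(g)+A(\hat g)+A_0)$, which proves Lemma 3.

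Call a subset of a batch a \textit{patch} with center $z$, radius $t$ and error $\eta$ if it has at least $D_0t^2/16$ members, their true axes are within $2t$ of $z$, and their assigned orientations have errors at most $\eta$. For a patch, (\ref{cover}) gives $\mu^2B\lesssim\Lambda$, while $\mu^2A_0\gtrsim\Lambda Pt^2/t'$. Lemma 3 thus applies whenever
\begin{equation}\label{growth}
t\le t'\le\min(t_*,Pt^2/\Lambda).
\end{equation}
One round of growth aligns a fresh batch with the patch. It keeps the patterns whose assigned axes are within $t'$ of a prescribed center $z'$, where $z'$ is within $t'$ of $z$. By Lemma 3, every pattern kept is accurately oriented, and every pattern with true axis within $t'/2$ of $z'$ is kept. The result is a patch with center $z'$, radius $t'$ and error $C\eta+L\Lambda^{-1/4}$. Its second halves have not been used, so the round can be repeated.

Growth starts at the center $\pm e$, with radius
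\[
t_1=\max\big(\Lambda^{3/2}/P,\ \sqrt{P/R^3}\big).
\]
This satisfies $1/R\le t_1\le t_*$ and $D_0t_1^2\ge\Lambda$. If $P<\Lambda R$, we try every set of
\[
n_1=\lceil D_0t_1^2/16\rceil\asymp\Lambda^4(R/P)^3
\]
patterns from one batch, with every assignment of grid orientations. One of these guesses, determined by the true orientations alone, is a patch of radius $t_1$ and error $1/R$.

If $P\ge\Lambda R$, we guess only one pattern and its orientation. A correct guess, with axis within $t_1$ of $\pm e$, satisfies Lemma 3 with $n=1$ and $t'=t_1$. Indeed $m\lesssim1$, so $B/A_0\lesssim(R/P)^{3/2}\le1/\Lambda$. One round then produces a patch of radius $t_1$. In both cases the number of guesses is bounded by (\ref{time}), and the work per guess will be polynomial.

Now repeat the round with the largest radius allowed by (\ref{growth}). The quantity $Pt/\Lambda$ starts above $2$ and is squared each time, so the radius reaches $t_*$ in $O(\log\log R)$ rounds. A bounded number of further rounds, at radius $t_*$, moves the center through a $t_*/2$ net of the projective plane. Finally, align each pattern of $I\cup J$ with each of these patches. Assign it the first result $h_i$ whose axis is within $t_*$ of that patch's center, or a fixed grid rotation if there is none.

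Each guess thus produces an assignment $(h_i)$ on $I\cup J$. For the correct guess, with probability $1-o(1)$, every $i$ satisfies
\begin{equation}\label{good}
\delta(h_i,g_i)\le C^{O(\log\log R)}L\Lambda^{-1/4}\le L\Lambda^{-1/4}.
\end{equation}
The doubly exponential growth is essential here, since it keeps the amplification of errors polylogarithmic.

We must still recognize a good guess. Given an assignment, form $\bar V_I$ and $\bar V_J$ from the second halves as in (\ref{model}). Call the assignment \textit{admissible} if both are at most $(D_0/R)\log^3R$ on a unit grid in $\Omega$, and
\[
\sum_{i\in I,\,j\in J}a(h_i,h_j)\le D_0^2R\log^3R .
\]
With probability $1-o(1)$ the true orientations meet these bounds with a factor of order $\log R$ to spare, by (\ref{bern}), (\ref{cover}) and (\ref{total}). Hence every assignment satisfying (\ref{good}) is admissible. Among the admissible assignments produced, the algorithm selects one that maximizes $\sum_{i\in I,j\in J}Q(h_i,h_j)$, computed from the second halves. Ties are broken by the order of the guesses.

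To bound the noise in this sum, fix an assignment. First replace the $Y_i$, $i\in I$, by their means while holding $J$ fixed. Then replace the $Y_j$, $j\in J$, by their means. Each change is a centered Poisson integral. If the assignment is admissible, its integrand is bounded by $LD_0/(R\mu)$, and the total intensity is at most $LD_0P$. There are only $\exp(O(D_0\log R))$ grid assignments, so we may take $\tau=D_0\log^2R$ in (\ref{bern}). The noise is then at most $LD_0^2R/\sqrt P$ for all admissible assignments at once.

Compare the selected assignment with the one in (\ref{good}), using (\ref{mean}) and (\ref{lip}). The selected one satisfies
\[
\sum_{i\in I,\,j\in J}\|T_{h_i,h_j}-T_{g_i,g_j}\|^2\le L\Lambda^{-1/2}D_0^2R .
\]
Put $r_i=h_ig_i^{-1}$. Then $T_{h_i,h_j}=T_{r_j^{-1}h_i,\,g_j}$ and $\delta(r_j^{-1}h_i,g_i)=\delta(r_i,r_j)$. Lemma 1 and Cauchy--Schwarz give
\begin{equation}\label{pairs}
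\sum_{i\in I,\,j\in J:\ \phi(g_i,g_j)\le\phi_0}\delta(r_i,r_j)\le L\Lambda^{-1/4}D_0^2 .
\end{equation}

Partition the projective plane into a bounded number of fixed cells of positive area and diameter at most $\phi_0/2$. With probability $1-o(1)$, each holds $\asymp D_0$ axes from each of $I$ and $J$. By (\ref{pairs}), each cell has a representative $j\in J$ for which the sum of $\delta(r_i,r_j)$, over $i\in I$ in that cell and in the cells touching it, is at most $L\Lambda^{-1/4}D_0$. By the triangle inequality, the representatives of touching cells have $\delta(r_j,r_{j'})\le L\Lambda^{-1/4}$. The cells form a connected graph, so the average of $\delta(r_i,r_{i'})$ over all $i,i'\in I$ is at most $L\Lambda^{-1/4}$.

For the merging step we drop the conditioning on the orientations. The members of $I$ are exchangeable, and the algorithm treats them alike. Markov's inequality therefore lets us fix $i'=1$, at the cost of a factor $\log R$ and an event of probability $o(1)$:
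\begin{equation}\label{frame}
\frac1{D_0}\sum_{i\in I}\delta(h_1^{-1}h_i,\ g_1^{-1}g_i)\le L\Lambda^{-1/4}.
\end{equation}
Let $\psi$ be a fixed smooth radial probability density, rescaled to have support of radius $\lambda=\Lambda^{-1/8}$. The output is
\begin{equation}\label{merge}
\hat w(q)=\frac1{\mu D_0}\sum_{i\in I}\ \sum_{x\in K_i}2|x|\,\psi(q-h_1^{-1}h_ix),
\end{equation}
computed from the whole patterns and capped at $\log^2R$.

Let $w^*$ be the uncapped sum with $g_i$ in place of $h_1^{-1}h_i$. A uniform rotation spreads the area measure of $\cE$ over $\Omega$ with density $1/(2|q|)$. Given $w$, the mean of $w^*$ is therefore $\psi*(w1_\Omega)$, whose average distance from $w$ on $\Omega$ is at most $L\lambda$. The contribution $Z=\mu^{-1}\sum_x2|x|\psi(q-gx)$ of one pattern satisfies
\[
\E Z\le L,\qquad \E[Z|g]\le LR/\lambda,\qquad \operatorname{Var}(Z|g)\lesssim\frac{R}{\mu\lambda^3}\,\E[Z|g].
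\]
Hence $\operatorname{Var}w^*(q)\le L/(\Lambda\lambda^3)$. With probability $1-o(1)$, the average of $|w^*-w|$ on $\Omega$ is at most $L\Lambda^{-1/8}$.

It remains to compare (\ref{merge}) with $w^*(g_1q)$. An orientation error $\delta$ changes the kernel of each photon by $O(\delta/\lambda)$ in $L^1$. With probability $1-o(1)$, every pattern in $I$ has at most $LP$ photons. By (\ref{frame}), the two functions thus differ on average over $\Omega$ by at most $L\Lambda^{-1/4}/\lambda=L\Lambda^{-1/8}$. Capping does not increase the distance from $w(g_1q)$, and after it both functions are bounded by $\log^2R$. The mean square error is therefore at most $L\Lambda^{-1/8}$. Choosing $b$ large gives (\ref{error}) and completes the proof of Theorem 1.

These results have definite limits. Theorem 2 is a statement about polynomial estimators, and is only evidence that all efficient algorithms fail. Theorem 3 makes the cube in (\ref{time}) sharp for the size of a nucleus, but does not exclude a faster method of another kind. We have not optimized the powers of the logarithm, and we have not addressed phase retrieval from the assembled intensity. The algorithm's analysis needs a curved Ewald sphere. Like the model of Ref.~\cite{Elser}, ours has a flat mean intensity, and strong scattering at low angles may give a real particle an easier start. Within this model, the $\sqrt N$ criterion and the logarithmic one mark the two ends of the single tradeoff (\ref{time}) between photons and computation.

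\end{document}
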